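\documentclass{llncs}

\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\fr}{\mathit{fr}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\area}{\mathit{area}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\T}{\mathcal{T}}

\SetArgSty{textnormal}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\begin{document}

\title{Finding Optimal Geometric Subtiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{by Running One Sweep Twice}
\institute{}
\maketitle

\begin{abstract}
A tile tree summarises a binary matrix by nested rectangles of differing density. To grow such a tree, one repeatedly asks which new subtile shortens the description of the data the most. Tatti and Vreeken showed that for a parent tile with $N$ rows and $M$ columns this question can be answered exactly in $\Theta(NM\min(N,M))$ time.

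We give a simpler proof of their theorem. We run one short stack routine backwards and then forwards over the rows, and show by a single induction that it cannot miss the optimum. The induction only records on which side of one fixed threshold certain numbers lie. It replaces both the theory of borders and candidates in the original proof and the constrained Minkowski sums of the geometric alternative.
\end{abstract}

\section{Introduction}

When the rows and columns of a binary dataset are ordered, a natural way to summarise it is to point out rectangles in which $1$s are unusually common or unusually rare. Refining these rectangles recursively gives a tile tree~\cite{gionis}. Tatti and Vreeken~\cite{stijl} score such trees by description length, and grow them one subtile at a time. Their main result is that the best of the $\Theta(N^2M^2)$ subtiles of an $N$-by-$M$ tile can be found in $\Theta(NM\min(N,M))$ time.

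The difficulty is one-dimensional. Once the columns are fixed, we have linear time to choose among quadratically many intervals of rows, under a cost that is not additive. The proof in~\cite{stijl} introduces four families of indices, head and tail borders and head and tail candidates. It shows by an exchange argument that candidates suffice, and by a sequence of lemmata that they can be maintained. The bound can also be derived from earlier work of Bernholt et al.~\cite{bh,beh} on convex hulls of constrained Minkowski sums.

Here we show that neither structure is needed. A standard convexity argument gives an optimal interval together with a threshold $\theta$ that separates the frequencies inside it from those next to it. We put a label on each position between two rows, and lower the labels by sweeping over the rows with a stack. Labels inside the optimal interval never fall below $\theta$, whereas the label at which a sweep enters the interval does. So, after one sweep from the right, a sweep from the left meets a run of high labels between two low ones. It pops the run, and the two ends meet. The algorithm never needs to know $\theta$.

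Section~\ref{sec:score} recalls the score, and Section~\ref{sec:reduce} states the theorem and reduces it to intervals. Section~\ref{sec:find} contains the algorithm and its analysis. Earlier work is treated in Section~\ref{sec:related}, followed by discussion and conclusions. The short proofs of Propositions~\ref{prop:cost} and~\ref{prop:stable}, which follow known lines, are in Appendix~\ref{sec:proofs}.

\section{Scoring Tile Trees}
\label{sec:score}

All definitions in this section are those of~\cite{stijl}.

\smallskip
\textbf{Notation}
Let $D$ be a binary matrix. A \emph{tile} $[a,b]\times[c,d]$ is the non-empty set of cells in rows $a,\ldots,b$ and columns $c,\ldots,d$. A \emph{subtile} of $X$ is a tile contained in $X$. A \emph{tile tree} $\T$ is an ordered rooted tree of tiles in which the root is the whole matrix and every other tile is a subtile of its parent. Appending a subtile $Y$ to the children of $X$ gives the tree $\T+X\to Y$.

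List the tiles in post-order, that is, the subtrees of the children from first to last and then their parent. Each cell belongs to the first tile in this list that contains it, and $\area(X)$ is the set of cells that belong to $X$.

\smallskip
\textbf{Encoded Length}
For $u,v\ge0$ let
\[
  L(u,v)=-u\log\frac{u}{u+v}-v\log\frac{v}{u+v}\quad,
\]
where a term with coefficient $0$ is $0$. A tile whose area holds $u$ ones and $v$ zeroes pays $L(u,v)$ bits for its data. A tile other than the root also pays $2+5\log N+5\log M$ bits for its own description, where its \emph{parent} has $N$ rows and $M$ columns. The total over all tiles is $L(D,\T)$.

As in~\cite{stijl}, arithmetic operations and evaluations of $L(u,v)$ take constant time. We store with every cell the tile it belongs to; when a subtile is added, one pass over that subtile updates this information.

\section{Reducing Subtiles to Intervals}
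\label{sec:reduce}

With the score in place, we can state the problem and the theorem.

\begin{problem}[Minimal Subtile]
\label{prob:subtile}
For a matrix $D$, a tile tree $\T$ and $X\in\T$, find a subtile $Y$ of $X$ with the least value of $L(D,\T+X\to Y)$.
\end{problem}

\begin{theorem}[Tatti and Vreeken~\cite{stijl}]
\label{thm:main}
If $X$ has $N$ rows and $M$ columns, then Problem~\ref{prob:subtile} is solved by a deterministic algorithm in $\Theta(NM\min(N,M))$ time.
\end{theorem}

Let $\area(X)$ hold $o$ ones and $z$ zeroes. The \emph{counts} of a subtile $Y$ are the numbers $(u,v)$ of ones and zeroes in $Y\cap\area(X)$. For real $0\le u\le o$ and $0\le v\le z$, define
\[
  \cost(u,v)=L(u,v)+L(o-u,z-v)\quad.
\]

\begin{proposition}
\label{prop:cost}
If $Y$ has counts $(u,v)$, then $L(D,\T+X\to Y)-\cost(u,v)$ does not depend on $Y$. Moreover, $\cost$ is concave.
\end{proposition}

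Now fix the columns of $Y$. Within these columns, skip the rows that have no cell of $\area(X)$, and number the other rows $1,\ldots,m$. Let $p_i$ and $n_i$ be the numbers of ones and zeroes that row $i$ contributes, so that $p_i+n_i>0$.

We call $0,\ldots,m$ the \emph{cuts}, and think of cut $i$ as lying just after row $i$. Two cuts $a<b$ delimit the \emph{interval} $(a,b]$ of rows $a+1,\ldots,b$. Its counts and its \emph{frequency} are
\[
  \cnt(a,b)=\sum_{a<i\le b}(p_i,n_i)
  \qquad\text{and}\qquad
  \fr(a,b)=\frac{\sum_{a<i\le b}p_i}{\sum_{a<i\le b}(p_i+n_i)}\quad.
\]
With prefix sums, both take constant time to evaluate. What remains is to solve the following in $O(m)$ time.

\begin{problem}[Minimal Interval]
\label{prob:interval}
For $p$ and $n$ as above, with $m\ge1$, find an interval $(a,b]$ with the least value of $\cost(\cnt(a,b))$.
\end{problem}

\section{Finding the Optimal Interval}
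\label{sec:find}

Let $\theta$ be a real number. We say that $(s,e]$ is \emph{$\theta$-stable} for $(p,n)$ if
\begin{align}
  \fr(i,s)<\theta \ \text{ for all } i<s,\qquad
  &\fr(e,i)<\theta \ \text{ for all } i>e, \label{eq:out}\\
  \fr(s,i)>\theta \quad\text{and}\quad
  &\fr(i,e)>\theta \ \text{ for all } s<i<e. \label{eq:in}
\end{align}
In words, whatever we can attach to an end is sparser than $\theta$, and whatever we can trim from an end is denser. An interval is \emph{stable} if it is $\theta$-stable for some $\theta$. Up to exchanging ones and zeroes, these are the only intervals we need.

\begin{proposition}
\label{prop:stable}
Some solution of Problem~\ref{prob:interval} is stable for $(p,n)$ or for $(n,p)$.
\end{proposition}

To find the stable intervals we give every cut $i$ a \emph{label} $g_i$. The routine \textsc{Sweep}, shown as Algorithm~\ref{alg:sweep}, visits the cuts from left to right and keeps some of them on a stack, whose current top element we denote by $\tp$. The label $g_b$ changes only in round $b$, and never increases. Since $g_0=-\infty$, cut $0$ is never popped. \textsc{TwoSweeps}, shown as Algorithm~\ref{alg:two}, applies this routine once in each direction.

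\begin{algorithm}[ht]
\caption{\textsc{Sweep}$(p,n,g)$}
\label{alg:sweep}
\Input{vectors $p$, $n$ of length $m$, labels $g_0,\ldots,g_m$ with $g_0=-\infty$}
\Output{reported intervals; the labels are updated in place}
start with a stack that holds only cut $0$\;
\For{$b=1,\ldots,m$}{
  report $(\tp,b]$\;
  \While{$g_{\tp}>\min(g_b,\fr(\tp,b))$}{
    pop, and then report $(\tp,b]$\;
  }
  $g_b\leftarrow\min(g_b,\fr(\tp,b))$\;
  push $b$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{TwoSweeps}$(p,n)$}
\label{alg:two}
$(g_0,\ldots,g_m)\leftarrow(-\infty,+\infty,\ldots,+\infty,-\infty)$\;
\textsc{Sweep}$(p\text{ reversed},\,n\text{ reversed},\,g)$, ignoring its reports\;
reverse $g$\;
\Return{the intervals reported by \textsc{Sweep}$(p,n,g)$}\;
\end{algorithm}

As an example, take the seven rows of Table~\ref{tbl:example}, where $(2,5]$ is $0.5$-stable. The first sweep brings $g_5$ below $0.5$ and the second does the same for $g_2$, while $g_3$ and $g_4$ stay above $0.5$. In round $5$ the stack is therefore popped down to cut $2$.

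\begin{table}[ht]
\caption{A run of \textsc{TwoSweeps} on rows with $p_b+n_b=10$. The last line lists the cuts $a$ for which the second sweep reports $(a,b]$.}
\label{tbl:example}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}l cccccccc}
\toprule
$b$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
$p_b$ & & 6 & 1 & 8 & 4 & 9 & 2 & 5\\
$g_b$ before the second sweep & $-\infty$ & .55 & .80 & .65 & .90 & .35 & .50 & $-\infty$\\
$g_b$ after the second sweep & $-\infty$ & .55 & .35 & .65 & .60 & .35 & .50 & $-\infty$\\
reported $a$ & & 0 & 1, 0 & 2 & 3, 2 & 4, 2 & 5, 2 & 6, 2, 0\\
\bottomrule
\end{tabular*}
\end{table}

\begin{proposition}
\label{prop:correct}
\textsc{TwoSweeps}$(p,n)$ takes $O(m)$ time and returns fewer than $2m$ intervals, among which is every interval that is stable for $(p,n)$.
\end{proposition}

One lemma covers both sweeps.

\begin{lemma}
\label{lem:sweep}
Let $(s,e]$ be $\theta$-stable, and suppose that $g_i>\theta$ for all $s<i<e$ when \textsc{Sweep} starts. Then the same holds when it ends, and by then $g_s<\theta$. If in addition $g_e<\theta$ at the start, then $(s,e]$ is reported.
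\end{lemma}

\begin{proof}
When $s$ is put on the stack we have $g_s<\theta$: either $s=0$, or $g_s\le\fr(a,s)$ for some $a<s$ and~(\ref{eq:out}) applies.

We show by induction on $b$ that each round $s<b<e$ leaves $s$ on the stack and leaves $g_b>\theta$. At the start of the round, the assumption on $g_b$ and~(\ref{eq:in}) give
\[
  \min(g_b,\fr(s,b))>\theta>g_s\quad.
\]
So $s$ is not popped, and the while loop stops at a cut $a$ with $s\le a<b$. If $a=s$, the new label $g_b$ is the minimum above, which exceeds $\theta$. If $a>s$, the new label is at least $g_a$ because the loop stopped, and $g_a>\theta$ by induction.

Finally, suppose that $g_e<\theta$ at the start. In round $e$, every cut $a$ above $s$ on the stack has $g_a>\theta>g_e$, and is popped. Hence $s$ is at some point on top, and $(s,e]$ is reported.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:correct}]
Let $(s,e]$ be $\theta$-stable. The labels strictly between $s$ and $e$ start at $+\infty$. Conditions (\ref{eq:out}) and~(\ref{eq:in}) are symmetric under reversal, so Lemma~\ref{lem:sweep} applies to the first sweep with the two ends exchanged. Thus the second sweep starts with $g_e<\theta$ and with $g_i>\theta$ for $s<i<e$. By Lemma~\ref{lem:sweep} again, it reports $(s,e]$.

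A sweep has $m$ rounds, and pops only the cuts $1,\ldots,m-1$, each at most once. Every round and every pop accounts for one report and constant time.
\qed\end{proof}

To find the best subtile we now try all ranges of columns, as in~\cite{stijl}.

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:cost} we seek a subtile whose counts have the least cost. Transposing if necessary, assume $M\le N$. In $O(NM)$ time, compute along each row the prefix sums of the ones and of the zeroes of $\area(X)$. For each of the $M(M+1)/2$ ranges of columns, these give $p$ and $n$ in $\Theta(N)$ time. If $m\ge1$, take the cheapest interval returned by \textsc{TwoSweeps}$(p,n)$ or \textsc{TwoSweeps}$(n,p)$. By Propositions~\ref{prop:stable} and~\ref{prop:correct} this solves Problem~\ref{prob:interval} in $O(N)$ time. Restoring the original row numbers turns the interval into a subtile with the same counts. Output the cheapest among these subtiles and $X$ itself.

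Every subtile with non-zero counts has the counts of an interval for its range of columns. Every other subtile costs the same as $X$, since $\cost(0,0)=\cost(o,z)$. So the output is optimal, and the total time is $\Theta(NM^2)$.
\qed\end{proof}

\section{Related Work}
\label{sec:related}

Hierarchies of geometric tiles were proposed by Gionis et al.~\cite{gionis}, who searched for subtiles exhaustively or by a randomised heuristic.

Closest to this paper is the \textsc{Scan} algorithm of Tatti and Vreeken~\cite{stijl}. It precomputes the largest frequency of an interval starting at each row, by a method of Calders et al.~\cite{calders}, and then moves forward with two stacks, one of borders and one of candidates. Its analysis uses an entropy inequality in eight variables, an iterated exchange argument, and four lemmata on borders. \textsc{TwoSweeps} is a streamlined relative of \textsc{Scan}. We owe to it the plan of a backward and a forward pass, and the two terms of our minimum correspond to its two reasons for discarding an index.

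Bernholt and Hofmeister~\cite{bh}, and Bernholt, Eisenbrand and Hofmeister~\cite{beh}, had earlier shown how to maximise a quasiconvex score over the intervals of a sequence in linear time. They map intervals to points in the plane and observe that only vertices of the convex hull matter. We use this observation for Proposition~\ref{prop:stable}; for entropy it already occurs in the work of Fukuda et al.~\cite{fukuda}. Bernholt et al.\ then list a superset of the vertices by their theorem on constrained Minkowski sums, which also solves Problem~\ref{prob:interval}. In the account of Huang et al.~\cite{huang}, their method runs an incremental Graham scan from each side, stores hull neighbours, compares edge directions of the two hulls, and deletes points that can be shown to yield no later vertex.

Stable intervals are closely tied to maximum-sum segments after an offset $\theta$ is subtracted. For a fixed offset, conditions like (\ref{eq:out}) and~(\ref{eq:in}) are classical; see Ruzzo and Tompa~\cite{ruzzo}. Sakai~\cite{sakai} handles all offsets at once in $O(m\log^2m)$ time, and Jo and K\"oppl~\cite{jo} recently obtained linear time by invoking the theorem of Bernholt et al.

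Finally, with its initial labels our first sweep is essentially the familiar stack algorithm for convex hulls~\cite{graham}, or for pooling adjacent violators~\cite{ayer}. What is new here, to our knowledge, is the labelling that makes both passes the same routine, and its analysis by Lemma~\ref{lem:sweep}.

\section{Discussion}

The proof is short because it says little about the stack. The earlier arguments identify what their data structures hold, namely a list of borders or a convex hull, and justify deletions from that description. We fix one interval and one threshold before the algorithm starts. As a result we never show that a label is a maximum frequency, that the stack is convex, or that pruning preserves such properties. Ties and tiles of frequency $0$ or $1$ need no separate treatment.

Nothing is lost in generality. Propositions~\ref{prop:stable} and~\ref{prop:correct} solve Problem~\ref{prob:interval} for every concave cost. This includes the one-sided problem in~\cite{stijl}, which admits only intervals of frequency above $\rho=o/(o+z)$. If such an interval exists, then $0<\rho<1$, and we may minimise the concave function
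\[
  \inf_{0<r\le\rho\le q<1}
  \bigl(-u\log q-v\log(1-q)-(o-u)\log r-(z-v)\log(1-r)\bigr)\quad.
\]
If $u/(u+v)\le\rho$, the best choice is $q=r=\rho$, with value $L(o,z)$. Otherwise the constraints involving $\rho$ are inactive, and the value is $\cost(u,v)<L(o,z)$.

Our contribution concerns the proof only. The asymptotic running time is that of~\cite{stijl}, and we have not compared the algorithms experimentally.

\section{Conclusion}

We gave a self-contained proof that an optimal geometric subtile can be found in $\Theta(NM\min(N,M))$ time. By concavity some optimal interval is stable, and by one induction, used once in each direction, two sweeps report every stable interval.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[of Proposition~\ref{prop:cost}]
The new tile $Y$ enters the post-order immediately before $X$. It therefore takes the cells $Y\cap\area(X)$ from $X$, and no other cell changes hands. The data of $Y$ and $X$ now take $\cost(u,v)$ bits. The other terms of the score do not depend on $Y$, as the bits paid for describing a tile are determined by its parent.

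By Gibbs' inequality, $L(u,v)=\inf_{0<q<1}(-u\log q-v\log(1-q))$ for all $u,v\ge0$. An infimum of linear functions is concave, so $L$ is concave, and hence so is $\cost$.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:stable}]
Let $V$ be the finite set of all points $\cnt(a,b)$ with $a<b$. Being concave, $\cost$ attains its minimum over $V$ at a vertex $\cnt(s,e)$ of the convex hull of $V$. This vertex is the unique maximiser over $V$ of some linear function $\ell(u,v)=\alpha u+\beta v$. A small change of $\alpha$ preserves this, so we may take $\alpha\ne\beta$. Exchanging ones and zeroes if necessary, we have $\alpha>\beta$, and after dividing by $\alpha-\beta$,
\[
  \ell(u,v)=u-\theta(u+v)\qquad\text{with}\qquad\theta=-\beta/(\alpha-\beta)\quad.
\]
Thus $\ell(\cnt(a,b))$ has the sign of $\fr(a,b)-\theta$.

Moving one end of $(s,e]$ changes $u+v$, as no row is empty. It therefore gives a different point of $V$, at which $\ell$ is strictly smaller. By linearity, $\ell$ is negative on the counts of every interval that can be attached to an end, which is~(\ref{eq:out}). Likewise it is positive on those of every proper prefix and suffix, which is~(\ref{eq:in}).
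\qed\end{proof}

\end{document}
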